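\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{On the minimal degree of rational approximations for Markov-dependent reflected autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how short an approximate formula for the steady-state workload of the Markov-dependent recursion $W_{n+1}=[aW_n+S_n-A_{n+1}]^+$ can be. We assume that the increments $S_n-A_{n+1}$ can be positive and have conditional densities with rational transforms. The known solution is an infinite series of matrix products. For an error $\eps$ it needs at least of order $L/\delta$ terms, where $L=\log(1/\eps)$ and $\delta=\log(1/a)$. We study the least degree of any rational function that approximates the transform vector within $\eps$ on the right half-plane. For a fixed input, and for small $\eps$ and $L\delta$, this degree is of exact order $\sqrt{L/\delta}$, $L$ or $1+L/\log(1/(L\delta))$, according as the mean increment $d$ is positive, zero or negative. For $d>0$ it is asymptotic to $\frac{2d}{\pi\sigma}\sqrt{L/\delta}$ as $L\delta\to0$, where $\sigma^2$ is the asymptotic variance of the input. For fixed $a$, either the transform is rational or the least degree is of exact order $\sqrt L$, and both alternatives occur.
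\end{abstract}

\noindent\textbf{Keywords}: Workload; Laplace-Stieltjes transform; Markov-modulation; Rational approximation; Lower bounds

\section{Introduction}
Reflected autoregressive processes have been studied intensively over the last decade. The prototype is the recursion $W_{n+1}=[aW_n+S_n-A_{n+1}]^+$, $a\in(0,1)$, for the workload in a queue where each arrival removes a fraction $1-a$ of the work it finds. It was analysed for i.i.d.\ input in \cite{bmr}, and variants with random coefficients or dependent input were treated in \cite{blmp,df}. In \cite{dim}, Dimitriou let a finite Markov chain drive the service and interarrival times, as the authors of \cite{ak} had done for $a=1$. He also allowed further dependence, through a Farlie-Gumbel-Morgenstern (FGM) copula or a bivariate matrix-exponential law. In these models the Laplace-Stieltjes transform (LST) vector of the steady-state workload satisfies
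\begin{equation}\label{fe}
Z(s)=H(s)Z(as)+V(s),
\end{equation}
and iteration expresses it as an infinite series of matrix products. The method has since been extended to several contractions \cite{da} and to coefficients of either sign \cite{dim2}.

Passing from $a=1$ to $a<1$ has a price. For a stable queue with $a=1$ and rational input transforms, the answer is a rational function \cite{ak,bbr}. For $a<1$ the series has to be truncated, and in \cite[Tables 1, 2]{dim} the number of terms rises from about $7$ at $a=0.1$ to about $70$ at $a=0.8$. Geometric upper bounds on the remainder appear in the proof of \cite[Theorem 1]{da}. We know of no lower bound, and of no result that tells whether this growth is caused by the method or by the process.

When $H$ is rational, $K$ iterations of \eqref{fe} produce a rational function of degree $O(K)$. Phase-type and matrix-exponential approximations also have rational transforms. We therefore ask for the least degree $\nu(a,\eps)$ of a rational function, however obtained, that is within $\eps$ of $Z$ on $\re s\ge0$.

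The closest work in approximation theory concerns one fixed function. Optimal rates for delay systems were found in \cite{glp}. Exponential sums for the Gaussian, which is the shape of the heavy-traffic limit in \cite{bmr}, were constructed in \cite{jiang,km}. Combining an approximation at the origin with iteration of a $q$-difference equation is a known device in Diophantine approximation, see e.g.\ \cite{vaan}, and we borrow it in Section \ref{high}. Here the target $Z$ changes with $a$, and the main task is to obtain bounds that are uniform as $a\to1$.

\subsection{Our contribution}
We fix an input whose increments can be positive and have conditional densities with rational transforms (Assumption (R) below). Write $d$ for the mean increment, $\sigma^2$ for the asymptotic variance, and
\[
L:=\log(1/\eps),\qquad \delta:=\log(1/a).
\]
The parameter $a$ ranges over $[a_0,1)$, where $a_0\in(0,1)$ is arbitrary. Constants depend on the input and on $a_0$, and $\asymp$ denotes equality up to such constants.
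\begin{enumerate}
\item The truncated series of \cite{dim} needs at least $(L-C)/\delta$ terms, even when $V$ is known exactly (Proposition \ref{trunc}). In contrast, $\nu(a,\eps)\le C\sqrt{L/\delta}$ for all $a\ge a_0$ and all small $\eps$ (Theorems \ref{pos}, \ref{zero}, \ref{neg} and \ref{fine}).

\item If $d>0$, this square-root saving is the best possible, and we find the constant (Theorem \ref{pos}). For every fixed $\eps\in(0,1)$,
\[
\nu(a,\eps)\sim\frac{2d}{\pi\sigma}\sqrt{\frac{\log(1/\eps)}{1-a}},\qquad a\to1 .
\]
The same holds if $\eps\to0$ with $L\delta\to0$. Auto-correlation, cross-correlation and the copula enter only through $\sigma$.

\item For small $\eps$ and small $L\delta$, we find the exact order for the other two signs of the drift (Theorems \ref{zero} and \ref{neg}):
\[
\nu(a,\eps)\asymp L\quad(d=0),\qquad\qquad \nu(a,\eps)\asymp 1+\frac{L}{\log(1/(L\delta))}\quad(d<0).
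\]
Thus, at a fixed small error, unbounded growth as $a\to1$ is unavoidable if and only if $d>0$.

\item For small $\eps$ and $L\delta$ bounded below, $\nu(a,\eps)\asymp\sqrt{L/\delta}$ for every drift, provided that $\det H\not\equiv0$ and a non-resonance condition holds (Theorem \ref{fine}). Without these two conditions, for each fixed $a$, either $Z$ is rational or $\nu(a,\eps)$ is of order $\sqrt L$ as $\eps\to0$ (Theorem \ref{dich}). An example shows that the rational case occurs.
\end{enumerate}
These results measure the size of the approximation. They do not address the cost of computing its coefficients.

\subsection{Structure of the paper}
Section \ref{model} describes the model, estimates the exponential moments of the workload and bounds the truncation error from below. Section \ref{near} treats small $L\delta$, separately for each sign of the drift. Section \ref{high} deals with the remaining range. Two examples are given in Section \ref{ex}, and open questions are listed in Section \ref{con}.

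\section{Basic model and preliminary results}\label{model}
Let $\{Y_n\}$ be an irreducible, possibly periodic, Markov chain on $\{1,\dots,N\}$ with transition probabilities $p_{i,j}$ and stationary distribution $\tilde\pi$. Put $X_n:=S_n-A_{n+1}$. Given $Y_n$, the pair $(X_n,Y_{n+1})$ is independent of the past, and its law does not depend on $n$. We take the input to be stationary and indexed by $n\in\mathbb Z$. For $\re s=0$, let $H(s)$ be the matrix with $(j,i)$ entry $\E(e^{-sX_0}1_{\{Y_1=j\}}\mid Y_0=i)$. The following is assumed throughout.

\medskip\noindent\textbf{Assumption (R).} \emph{The entries of $H$ are rational functions that vanish at infinity, and $\PP(X_0>0)>0$.}\medskip

This covers the models of \cite[Sections 2, 3]{dim} when the service times are positive and have rational LSTs. It covers the model of \cite[Section 4]{dim} when $X_0$ can be positive and has no atom at zero.

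Each map $w\mapsto[aw+x]^+$ is a contraction. Hence the recursion has a unique stationary solution, and $W:=W_0\le\sum_{k\ge0}a^k[X_{-k-1}]^+$. Define
\[
Z_j(s):=\E(e^{-sW}1_{\{Y_0=j\}}),\qquad \zeta(s):=\sum_jZ_j(s),\qquad M(t):=\E e^{tW},
\]
and $Z:=(Z_1,\dots,Z_N)^T$. We write $|\cdot|$ for the $\ell^1$ norm, $\|\cdot\|$ for the induced matrix norm, and $\DD(s,\varrho)$ for the closed disc with centre $s$ and radius $\varrho$. The positive constants $c,C$ may change from line to line. Note that $\delta\asymp1-a$ on $[a_0,1)$.

A rational vector has \emph{degree at most $n$} if it equals $P/Q$, where $P$ is a vector polynomial and $Q$ a scalar polynomial, both of degree at most $n$. Our object of study is
\[
\nu(a,\eps):=\min\Big\{n:\ \sup_{\re s\ge0}|Z(s)-R(s)|\le\eps\ \text{ for some $R$ of degree at most $n$}\Big\}.
\]

\subsection{The functional equation}
By (R), the conditional densities of $X_0$ are exponential polynomials on each half-line. Write the least common denominator of $H$ as $q_-q_+$, where $q_\pm(0)=1$ and the zeros of $q_\pm$ lie in $\pm\re s>0$. Since $\PP(X_0>0)>0$, the polynomial $q_-$ is not constant. Let $-\mu$ be the largest real part of its zeros. In the strip of convergence $|H_{j,i}(s)|\le H_{j,i}(\re s)$, so $-\mu$ is itself a pole of $H$.

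Let $\chi(t)$ be the Perron root of $H(-t)$, and put $\kappa:=\log\chi$. This function is analytic and convex on an open interval containing $[0,\mu)$, and
\[
\kappa(0)=0,\qquad \kappa'(0)=d:=\E X_0,\qquad \kappa''(0)=\sigma^2:=\lim_{n\to\infty} n^{-1}\operatorname{Var}(X_1+\dots+X_n);
\]
see \cite[Chapter XI]{asm}. Set $G:=(I-H)^{-1}H$.

\begin{lemma}\label{lemH}
\begin{enumerate}
\item[(i)] $\|H(\ii\omega)\|\le(1+c\omega^2)^{-1/2}$ for real $\omega$, and $\sigma^2>0$.
\item[(ii)] If $d<0$, then $\kappa$ has exactly one zero $\gamma$ in $(0,\mu)$, and $\kappa'(\gamma)>0$.
\item[(iii)] $G$ vanishes at infinity and has no nonzero pole on the imaginary axis. If $d<0$, it has at most simple poles at $0$ and $-\gamma$. If $d=0$, it has at most a double pole at $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $h$ be the transform of $X_0$ given a possible transition. This law has a density, so $|h(\ii\omega)|<1$ for $\omega\ne0$. Also $|h(\ii\omega)|^2\le 1-c\omega^2$ near $0$, and $h(\ii\omega)=O(1/\omega)$ at infinity. Thus $|h(\ii\omega)|\le(1+c\omega^2)^{-1/2}$, and summing over a column gives the bound. For small $\omega$, the eigenvalue $\chi(-\ii\omega)$ of $H(\ii\omega)$ has modulus $1-\sigma^2\omega^2/2+O(\omega^4)$, so $\sigma^2>0$.

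(ii) As $t\uparrow\mu$, some entry of $H(-t)$ tends to infinity, while all nonzero entries stay bounded away from zero. That entry lies on a cycle of the chain, so $\kappa(t)\to\infty$. The claim follows by convexity.

(iii) The first statement follows from (i). At $s=0$, and at $s=-\gamma$ if $d<0$, the number $1$ is a simple eigenvalue of $H(s)$. Hence $(1-\chi(-s))G(s)$ is analytic near these points.
\end{proof}

Put $\gamma:=0$ when $d\ge0$. Fix $t_0\in(0,1]$ such that $\gamma+t_0<\mu$ and $H$ has no pole in $0\le\re s\le t_0$. Conditioning on the chain gives
\begin{equation}\label{crude}
M(t)\le\prod_{k\ge0}\max_{i,j:\,p_{i,j}>0}\E\big(e^{a^kt[X_0]^+}\mid Y_0=i,Y_1=j\big)<\infty\quad(0\le t<\mu),\qquad M(t_0)\le e^{C/\delta}.
\end{equation}
Let $J:=[-aW_0-X_0]^+$. Since $W_1=aW_0+X_0+J$ and $J\le[-X_0]^+$,
\begin{equation}\label{idle}
\E J=(1-a)\E W-d,\qquad \E J^2\le C .
\end{equation}
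The next lemma recalls the equation of \cite{dim} and adds bounds that are uniform in $a$.

\begin{lemma}\label{lemV}
$Z$ is analytic in $\re s>-\mu$. It extends to a meromorphic solution of \eqref{fe} on $\mathbb C$, where
\[
V_j(s)=\E\big((1-e^{sJ})1_{\{Y_1=j\}}\big),\qquad \re s\le t_0 .
\]
The vector $q_+V$ is a polynomial of degree at most $\deg q_+$. It vanishes at $0$, and its coefficients are bounded by $C\,\E J$. Moreover, for $0<r<\mu$ and real $\omega$, $Z$ is analytic on $\DD(\ii\omega,cr\max(1,|\omega|))$ and satisfies $|Z|\le CM(r)$ there.
\end{lemma}
\begin{proof}
Apply $e^{-s[x]^+}=e^{-sx}+1-e^{s[-x]^+}$ to $x=aW_0+X_0$. This gives \eqref{fe} for $-\mu<\re s\le t_0$. At $-y<0$, each conditional density of $X_0$ is a combination of the functions $y^le^{-\lambda y}$, where $\lambda$ is a zero of $q_+$ of multiplicity greater than $l$. Their span is invariant under shifts, so it also contains the density of $J$ on $\{J>0,Y_1=j\}$. Hence $q_+V$ is a polynomial of the stated degree. The bound $|V(\ii\omega)|\le|\omega|\E J$ on $[-1,1]$ bounds its coefficients. Equation \eqref{fe} now continues $Z$ meromorphically.

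Choose $\rho_0\ge1$, independently of $a$, so that $\|H\|\le1/2$ and $|V|\le C$ on $|s|\ge\rho_0$. Then
\begin{equation}\label{half}
|Z(s)|\le\tfrac12|Z(as)|+C,\qquad |s|\ge\rho_0 .
\end{equation}
The cone $\re s\ge-r|s|/\rho_0$ is invariant under $s\mapsto as$. Its part in $|s|\le\rho_0$ lies in the half-plane $\re s\ge-r$, where $|Z|\le M(r)$. By \eqref{half}, $|Z|\le M(r)+2C$ on the whole cone. For small $c$, the stated discs lie in the union of the cone and the half-plane.
\end{proof}

With $\Pi_k(s):=H(s)H(as)\cdots H(a^{k-1}s)$ and $\Pi_0:=I$, iteration of \eqref{fe} gives
\begin{equation}\label{iter}
Z(s)=\sum_{k<K}\Pi_k(s)V(a^ks)+\Pi_K(s)Z(a^Ks).
\end{equation}

\subsection{Exponential moments and the truncation error}
Define $\Phi(t):=\int_0^t\kappa(u)\,du/u$, so that $\Phi(t)=d\,t+\sigma^2t^2/4+O(t^3)$. The function $\kappa(u)/u$ is nondecreasing, and for $d\le0$ it has a simple zero at $\gamma$. Hence $\Phi$ is convex, and
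\begin{equation}\label{quad}
\Phi(t)-\Phi(\gamma)\asymp(t-\gamma)^2,\qquad 0\le t\le\gamma+t_0,\quad d\le0 .
\end{equation}
The quantity $(\Phi(a^jt)-\Phi(a^{j+1}t))/\delta$ is an average of $\kappa$ between $a^{j+1}t$ and $a^jt$. Therefore
\begin{equation}\label{riem}
\sum_{j<k}\kappa(a^jt)=\frac{\Phi(t)-\Phi(a^kt)}{\delta}+O(|t|),
\end{equation}
uniformly in $k$ and $a$, both for $t\in[-t_0,\gamma+t_0]$ and for small complex $t$.

\begin{lemma}\label{lemP}
For $t\in[-t_0,\gamma+t_0]$, $k\ge0$ and nonnegative vectors $x$,
\begin{equation}\label{prod}
|\Pi_k(-t)x|\asymp e^{(\Phi(t)-\Phi(a^kt))/\delta}|x| .
\end{equation}
Consequently, for $0\le t\le\gamma+t_0$,
\begin{equation}\label{mgf}
M(t)\asymp e^{\Phi(t)/\delta}\Big[1+\sum_{k\ge0}e^{-\Phi(a^kt)/\delta}\,\E\big(1-e^{-a^ktJ}\big)\Big].
\end{equation}
\end{lemma}
\begin{proof}
Let $y(t)$ be the left Perron vector of $H(-t)$, with entries summing to $1$. It is positive and smooth on the compact interval considered. Hence, for $x\ge0$,
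\[
y(t)H(-t)x=\chi(t)\,y(t)x=\chi(t)\,e^{O((1-a)|t|)}\,y(at)x .
\]
Iterate this and use \eqref{riem} to get \eqref{prod}. For $s=-t\le0$, all terms of \eqref{iter} are nonnegative, so their norms add. Letting $K\to\infty$ gives \eqref{mgf}.
\end{proof}

\begin{lemma}\label{lemM}
If $d\le0$, then
\begin{equation}\label{gauss}
c\,e^{cr^2/\delta}\le M(\gamma+r)/M(\gamma)\le C\,e^{Cr^2/\delta},\qquad 0\le r\le t_0 .
\end{equation}
If $d<0$, then $M(\gamma)\asymp\delta^{-1/2}$. If $d=0$, then $\E J\le C\sqrt\delta$.
\end{lemma}
\begin{proof}
The function $\phi(u):=e^{-(\Phi(u)-\Phi(\gamma))/\delta}$ is unimodal and bounded by $1$. The points $a^kt$ partition $(0,t]$ with mesh $O(\delta)$, so
\[
(1-a)\sum_{k\ge0}a^kt\,\phi(a^kt)=\int_0^t\phi(u)\,du+O(\delta).
\]
By \eqref{quad}, the sum $\Sigma(t):=\sum_ka^kt\,\phi(a^kt)$ is at most $C\delta^{-1/2}$ for $0\le t\le\gamma+t_0$. If $d<0$ and $t\ge\gamma$, it is also at least $c\delta^{-1/2}$. (When $\delta$ is bounded below, the term $k=0$ suffices.)

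Let $d<0$. By \eqref{idle}, $|d|\le\E J\le C$ and $\E J^2\le C$. Thus the increasing function $\E(1-e^{-uJ})$ is $\asymp u$ on $[0,\gamma+t_0]$. Since $\Phi(\gamma)<0$, \eqref{mgf} gives $M(t)\asymp\delta^{-1/2}e^{(\Phi(t)-\Phi(\gamma))/\delta}$ for $\gamma\le t\le\gamma+t_0$. Both claims follow.

Let $d=0$ and put $y:=\sqrt\delta\,\E W$. Then $\E J\le\sqrt\delta\,y$, so the bracket in \eqref{mgf} lies between $1$ and $1+\Sigma(t)\E J\le1+Cy$. Take $t=c\sqrt\delta\le t_0$. Jensen's inequality gives $e^{cy}\le M(t)\le C(1+y)$, whence $y\le C$. So $\E J\le C\sqrt\delta$ and $M(t)\asymp e^{\Phi(t)/\delta}$ on $[0,t_0]$.
\end{proof}

The $K$-term truncation $Z^{[K]}$ of the solution in \cite{dim} is the right-hand side of \eqref{iter} with $\tilde\pi$ in place of $Z(a^Ks)$. It may have poles in the right half-plane, so we measure its error on $[0,t_0]$ only.

\begin{proposition}\label{trunc}
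For all $K\ge0$, $\max_{0\le s\le t_0}|Z(s)-Z^{[K]}(s)|\ge ca^K$. Thus an error of at most $\eps$ requires $K\ge(L-C)/\delta$.
\end{proposition}
\begin{proof}
Since $W_1\ge[X_0]^+$, we have $\zeta(t_0)\le b:=\E e^{-t_0[X_0]^+}<1$. Choose $s\in(0,t_0]$ with $\zeta(s)=b$. The error is $\Pi_K(s)x$, where $x:=\tilde\pi-Z(a^Ks)\ge0$. Concavity of $1-\zeta$ gives $|x|\ge a^K(1-b)$. As $V\le0$ on $[0,t_0]$, \eqref{iter} gives $|\Pi_K(s)Z(a^Ks)|\ge b$. Since $|Z(a^Ks)|\le1$, two applications of \eqref{prod} yield $|\Pi_K(s)x|\ge cb|x|$.
\end{proof}

The inequality $\zeta(0)-\zeta(t_0)\ge1-b$ also shows that no constant approximates $\zeta$ within a small $\eps$. So $\nu(a,\eps)\ge1$ for small $\eps$, uniformly in $a$.

\subsection{Tools from approximation theory}
We use four known facts. For the first two, and for Hadamard's three-circles theorem, see \cite{rans}.
\begin{enumerate}
\item[(T1)] \emph{Bernstein's lemma.} Let $B_1$ be a nondegenerate disc or segment and $B_2$ a bounded set. There is $C=C(B_1,B_2)$ with $\sup_{B_2}|Q|\le C^n\sup_{B_1}|Q|$ for all polynomials of degree at most $n$. For concentric discs of radii $r_1<r_2$, one can take $C=r_2/r_1$. The same holds for vector polynomials.

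\item[(T2)] \emph{Two-constants theorem.} Let a bounded domain $\mathcal O$ contain a closed disc $B_1$ and a compact set $B_2$. There is $\alpha\in(0,1)$ with $\sup_{B_2}|F|\le(\sup_{B_1}|F|)^\alpha(\sup_{\mathcal O}|F|)^{1-\alpha}$ for all bounded analytic $F$ on $\mathcal O$.

\item[(T3)] \emph{Removal of unstable poles.} Let $R$ be a rational vector that is bounded on $\ii\mathbb R$ and whose least common denominator has $k$ zeros in $\re s>0$. Let $R_+$ be the sum of its principal parts there. For every $f$ that is bounded and analytic on $\re s\ge0$,
\[
\sup_{\ii\mathbb R}|R_+|\le2Nk\,\sup_{\ii\mathbb R}|R-f| .
\]
Indeed, each component of $R_+$ is bounded by twice the sum of its Hankel singular values \cite[Section 9]{glover}. There are at most $k$ of them, and none exceeds $\sup_{\ii\mathbb R}|R-f|$. In particular, if $R$ has degree at most $n$ and $|Z-R|\le\eta$ on $\ii\mathbb R$, the maximum principle for $Z-(R-R_+)$ gives $\nu(a,(2Nn+1)\eta)\le n$.

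\item[(T4)] \emph{A rational cutoff}, adapted from the maximally flat filter of \cite{herr}. For $\beta>0$ and $m\ge1$, let
\[
\psi(s)=\psi_{\beta,m}(s):=\sum_{j=m}^{2m}\binom{2m}{j}x^j(1-x)^{2m-j},\qquad x:=\frac{\beta^2}{\beta^2-s^2}.
\]
Its denominator is $(\beta^2-s^2)^{2m}$, and it is $O(s^{-2m})$ at infinity. For $s=\ii\omega$ and $v:=\log(|\omega|/\beta)$, we have $0\le\psi\le1$ and $4x(1-x)=\cosh^{-2}v$. Hence $\psi\le\cosh^{-2m}v$ if $v\ge0$, and $1-\psi\le\cosh^{-2m}v$ if $v\le0$. In particular, for all $\omega\neq0$,
\begin{equation}\label{cut}
\psi(\ii\omega)\le(2\beta/|\omega|)^{2m},\qquad 1-\psi(\ii\omega)\le(2|\omega|/\beta)^{j}\quad(0\le j\le2m).
\end{equation}
\end{enumerate}
Finally, $T_k[f]$ denotes the Taylor polynomial of $f$ at $0$ of degree less than $k$. Taylor's formula for $e^{-\ii\omega W}$ gives
\begin{equation}\label{taylor}
|Z(\ii\omega)-T_k[Z](\ii\omega)|\le|\omega|^k\,\E W^k/k!\le M(t)(|\omega|/t)^k,\qquad 0<t<\mu .
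\end{equation}

\section{Autoregressive parameter close to one}\label{near}
\subsection{The case where the drift is positive}
Here the workload concentrates around $\tau:=d/\delta$, and $Z$ behaves like a long delay times a Gaussian factor.

\begin{lemma}\label{lemO}
Let $d>0$. There is $t_1>0$ such that
\begin{align}
|e^{\tau s}Z(s)|&\le Ce^{C|s|^2/\delta}, && |s|\le t_1,\label{o1}\\
Z(\ii\omega)&=e^{\Phi(-\ii\omega)/\delta}\big(\tilde\pi+O(\omega)\big)+O(e^{-c/\delta}), && |\omega|\le t_1,\label{o2}\\
|Z(\ii\omega)|&\le(1+c\omega^2)^{-1/(2\delta)}+Ce^{-c/\delta}, && \omega\in\mathbb R.\label{o3}
\end{align}
\end{lemma}
\begin{proof}
As $V\le0$ on $[0,t_0]$, \eqref{iter} and \eqref{prod} give $M(t)\le Ce^{\Phi(t)/\delta}$ for $-t_0\le t\le0$. Taking a fixed small $t<0$, we get $\PP(J>0)\le\PP(W=0)\le Ce^{-c/\delta}$. By \eqref{idle} and the Cauchy-Schwarz inequality, $\E J\le Ce^{-c/\delta}$. Since $\Phi\ge0$ on $[0,t_0]$, the bracket in \eqref{mgf} is at most $1+C\E J/\delta\le C$. Thus $M(t)\le Ce^{\Phi(t)/\delta}$ for $|t|\le t_0$, and \eqref{o1} follows from $|Z(s)|\le M(-\re s)$.

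For \eqref{o3}, take $K=\lceil1/\delta\rceil$ in \eqref{iter}. Then $a^k\ge e^{-1}$ for $k<K$, and it remains to use Lemma \ref{lemH}(i) and $|V(\ii\omega)|\le2\PP(J>0)$.

We turn to \eqref{o2}. Let $p$ be the period of the chain. The eigenvalues of $H(0)$ on the unit circle are the $p$th roots of unity, and they are simple. By the cyclic structure of the chain, $H(s)$ is similar to $e^{2\pi\ii/p}H(s)$. So for small $s$, the same roots of unity are simple eigenvalues of $H(s)/\chi(-s)$, and its other eigenvalues lie in a fixed smaller disc. Analytic block diagonalization \cite[Chapter II]{kato} gives an invertible analytic $\Gamma(s)$ with
\[
\|\Gamma(s)^{-1}H(s)\Gamma(s)\|\le|\chi(-s)|
\]
near $0$. Since $\Gamma(s)^{-1}\Gamma(as)=I+O((1-a)s)$, the matrices $\widehat\Pi_k(s):=\Pi_k(s)/\prod_{j<k}\chi(-a^js)$ are bounded uniformly in $k$, $a$ and small $s$.

Let $x(s)$ be an analytic right eigenvector of $H(s)$ for $\chi(-s)$, with $x(0)=\tilde\pi$. Then
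\[
\widehat\Pi_K(s)x(a^Ks)-x(s)=\sum_{j<K}\widehat\Pi_{j+1}(s)\big(x(a^{j+1}s)-x(a^js)\big)=O(s).
\]
Now put $s=\ii\omega$ in \eqref{iter} and let $K\to\infty$, noting that $Z(a^Ks)-x(a^Ks)\to0$. The sum in \eqref{iter} has norm at most $|\omega|\E J/(1-a)=O(e^{-c/\delta})$. Together with \eqref{riem}, this gives \eqref{o2}.
\end{proof}

\begin{theorem}\label{pos}
Assume (R) and $d>0$, and fix $\eps_1\in(0,1)$. Then, uniformly in $\eps\in(0,\eps_1]$,
\[
\nu(a,\eps)=\Big(\frac{2d}{\pi\sigma}+o(1)\Big)\sqrt{L/\delta}\qquad\text{as }L\delta\to0 .
\]
\end{theorem}
\begin{proof}
Put $\Omega:=2\sqrt{L\delta}/\sigma$. We must show that $\nu\sim\Omega\tau/\pi$. Note that $\Omega\to0$, $\Omega\tau\to\infty$, and $e^{-c/\delta}=o(\eps^A)$ for every fixed $A$. For small $\omega$,
\begin{equation}\label{phase}
\big|e^{\Phi(-\ii\omega)/\delta}\big|=\eps^{(1+O(\omega^2))\,\omega^2/\Omega^2},\qquad
\operatorname{Im}\Phi(-\ii\omega)/\delta=-(1+O(\omega^2))\,\tau\omega .
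\end{equation}
Fix $b>1$. In this proof, constants may depend on $b$, and $L\delta$ is small in terms of $b$ and $\eps_1$. At the end we let $b\downarrow1$.

\emph{Lower bound.} We count sign changes, as in de la Vall\'ee Poussin's classical argument. For $|\omega|\le\Omega/b$, \eqref{o2} and \eqref{phase} give $\zeta(\ii\omega)=(1+o(1))e^{\Phi(-\ii\omega)/\delta}$, and the exponential has modulus at least $\eps^{1/b}$. This interval contains at least $(2-o(1))\Omega\tau/(\pi b)$ successive points at which the exponential is real with alternating signs. At these points $\re\zeta(\ii\omega)$ has the same signs and modulus greater than $\eps$.

Suppose that a scalar $P/Q$ of degree at most $n$, in lowest terms, is within $\eps$ of $\zeta$. Then the real polynomial $\re\big(P(\ii\omega)\overline{Q(\ii\omega)}\big)$ alternates in sign at these points. Its degree is at most $2n$, so $n\ge(1-o(1))\Omega\tau/(\pi b)$. Summing the components of an approximant of $Z$ gives the same bound for $\nu$.

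\emph{Upper bound.} We reproduce the delay on the relevant frequency band by a Blaschke product, and show that everything else has negligible degree. First we claim that
\begin{equation}\label{band}
|Z(\ii\omega)|\le\eps^b,\qquad|\omega|\ge b\Omega .
\end{equation}
For a small fixed $\omega_*$ and $b\Omega\le|\omega|\le\omega_*$, \eqref{o2} and \eqref{phase} give the bound $(1+C\omega_*)\eps^{b^{3/2}}+O(e^{-c/\delta})$. This is at most $\eps^b$ because $\eps\le\eps_1<1$. For $|\omega|\ge\omega_*$, use \eqref{o3}.

Let $\ell:=L(L\delta)^{-1/4}$ and $h:=\ell/\tau$. Then $L=o(\ell)$, $\ell=o(\Omega\tau)$ and $h=o(\Omega)$. With $\omega_j:=2\pi j/\tau$, the product formula for $\sinh$ gives
\[
\frac{e^{-\tau s}-e^{-\ell}}{1-e^{-\ell}e^{-\tau s}}=\frac{\sinh((h-s)\tau/2)}{\sinh((h+s)\tau/2)}
=\frac{h-s}{h+s}\prod_{j\ge1}\frac{(h-s)^2+\omega_j^2}{(h+s)^2+\omega_j^2}=B(s)\widetilde B(s).
\]
Here $\widetilde B$ collects the factors with $\omega_j>b^5\Omega$, so $B$ has degree at most $1+b^5\Omega\tau/\pi$. Both $B$ and $\widetilde B$ have modulus $1$ on $\ii\mathbb R$. Put $f(s):=e^{\tau s}\widetilde B(s)Z(s)$. On $\ii\mathbb R$,
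\[
|f|\le1,\qquad|Z-Bf|\le4e^{-\ell}.
\]
For $|s|\le t:=b^4\Omega$, each factor of $\widetilde B$ equals $1-4hs/((h+s)^2+\omega_j^2)=1+O(h\Omega/\omega_j^2)$. Since $\sum_{\omega_j>b^5\Omega}\omega_j^{-2}\le C\tau/\Omega$, we get $|\widetilde B|\le e^{C\ell}$ there. By \eqref{o1}, $f$ is analytic with $|f|\le e^{C\ell}$ on $\DD(0,t)$. Consequently, for all real $\omega$,
\[
|f(\ii\omega)-T_k[f](\ii\omega)|\le(k+1)e^{C\ell}(|\omega|/t)^k .
\]
For $|\omega|\le t$ this follows from Cauchy's estimates and the Schwarz lemma. For $|\omega|\ge t$ it follows from Cauchy's estimates and $|f|\le1$.

Choose $k=O(\ell)$ with $(k+1)e^{C\ell}b^{-k}\le e^{-\ell}$. Then choose $m=O(\ell)$, $m\ge k$, with $\cosh^{-2m}v\le e^{-k|v|}$ for $|v|\ge\log b$. Let $\beta:=b^2\Omega$, $\psi:=\psi_{\beta,m}$ and
\[
R:=B\,\psi\,T_k[f].
\]
The degree of $R$ is at most $\deg B+4m\le(b^5+o(1))\Omega\tau/\pi$.

We have $\psi(\ii\omega)(|\omega|/t)^k\le b^{-k}$ for all $\omega$. This is trivial if $|\omega|\le b\beta$, and otherwise follows from (T4). Also $1-\psi(\ii\omega)\le b^{-k}\le e^{-\ell}$ for $|\omega|\le b\Omega$. With \eqref{band}, we obtain on $\ii\mathbb R$
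\[
|R-\psi Z|\le5e^{-\ell},\qquad|Z-\psi Z|\le\eps^b+e^{-\ell}.
\]

It remains to remove the only pole of $R$ in the right half-plane, which is at $\beta$ and has order at most $2m$. On the circle $|s-\beta|=\beta/2$ we have $|\psi|\le16^m$ and, by \eqref{o1}, $|Z|\le Ce^{-\tau\beta/2+CL}$. Since $\ell=o(\tau\beta)$, it follows that $|\psi Z|\le e^{-\ell}$ on this circle. By Cauchy's formula, the principal part of $\psi Z$ at $\beta$ is at most $e^{-\ell}$ on $\ii\mathbb R$. Thus, on $\ii\mathbb R$, $R$ is within $6e^{-\ell}$ of a function that is bounded and analytic on $\re s\ge0$. By (T3), $|R_+|\le C\ell e^{-\ell}$ there. Therefore
\[
|Z-(R-R_+)|\le\eps^b+C\ell e^{-\ell}\le\eps
\]
on $\ii\mathbb R$, and hence on $\re s\ge0$.
\end{proof}

\subsection{Two auxiliary results}
For $d\le0$ we use a perturbation expansion in $1-a$, with $V$ held fixed. Put $U:=(I+G)V$. Then \eqref{fe} reads
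\begin{equation}\label{fe2}
Z(s)=U(s)+G(s)\big(Z(as)-Z(s)\big).
\end{equation}
Let $\mathcal S$ be the finite set consisting of $0$, the poles of $G$ and the zeros of $q_+$. Define
\[
U_0:=U,\qquad U_l(s):=G(s)\sum_{j=1}^l\frac{(-s)^j}{j!}U_{l-j}^{(j)}(s),\qquad R_m:=\sum_{l<m}(1-a)^lU_l .
\]
Let $q$ be a common denominator of $G$ and $U$ that does not depend on $a$. By induction, $q^{2l+1}U_l$ is a polynomial and $U_l$ is bounded at infinity. So $R_m$ has degree at most $Cm$, and its poles lie in $\mathcal S$. If $d<0$, then $R_m$ is analytic at $0$, because $V(0)=0$ and $sG(s)$ is analytic there.

\begin{lemma}\label{lemR}
Let $m\ge1$, $0<\varrho\le|s|$ and $g\ge1$. Suppose that $\|G\|\le g$ and $|U|\le u$ on $\DD(s,\varrho)$, and put $\vartheta:=4gm\delta|s|/\varrho$.
\begin{enumerate}
\item[(i)] If $\vartheta\le1/2$, then $|R_m(s)|\le4u$.
\item[(ii)] If also $|Z|\le u$ on $\DD(s,\varrho)$, then $|Z(s)-R_m(s)|\le5u(2\vartheta)^m$, whatever the value of $\vartheta$.
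\end{enumerate}
\end{lemma}
\begin{proof}
Let $(\mathcal K_zf)(s):=G(s)(f(s-zs)-f(s))$ and $z_0:=\varrho/(2m|s|)$, so that $\vartheta=2g\delta/z_0$. For $|z|\le z_0$ and $j\le m$, the points $(1-z)^js$ lie in $\DD(s,\varrho)$. Suppose $f$ is analytic and bounded by $u$ on this disc, and $k\le m$. Then $z\mapsto(\mathcal K_z^kf)(s)$ is analytic and bounded by $(2g)^ku$ on $|z|\le z_0$. It vanishes to order at least $k$ at $0$, since each application of $\mathcal K_z$ produces a factor $z$.

By Taylor's formula, $\sum_lz^lU_l$ is the formal power series solution of $f=U+\mathcal K_zf$. Hence $U_l(s)$ is the coefficient of $z^l$ in $\sum_{k\le l}(\mathcal K_z^kU)(s)$. Cauchy's estimate gives $(1-a)^l|U_l(s)|\le2u\vartheta^l$ for $l<m$. This proves (i). It also proves (ii) when $\vartheta\ge1/2$, since then $u+2u\sum_{l<m}\vartheta^l\le5u(2\vartheta)^m$.

If $\vartheta\le1/2$, then $1-a\le\delta\le z_0/4$. The function
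\[
z\longmapsto\sum_{k<m}(\mathcal K_z^kU)(s)+(\mathcal K_z^mZ)(s)
\]
is bounded by $2u(2g)^m$ on $|z|\le z_0$. By \eqref{fe2}, its value at $z=1-a$ is $Z(s)$. Its Taylor polynomial of degree less than $m$ takes the value $R_m(s)$ there. Cauchy's estimates bound the remainder by $\frac83u\vartheta^m$.
\end{proof}

The second lemma turns the growth in \eqref{gauss} into a lower bound on the degree.

\begin{lemma}\label{lemL}
Let $K\ge1$ and $m>0$. Let $f$ be analytic on $\re z\ge-1$, and suppose that for $0\le x\le1$,
\[
\sup_{\re z\ge-x}|f(z)|\le Ke^{Kmx^2},\qquad|f(-x)|\ge K^{-1}e^{mx^2/K}.
\]
Let $P,Q$ be polynomials of degree at most $n$ with $\max_{|z|\le1}(|P|+|Q|)=1$. If $|Qf-P|\le K^{n+1}e^{-m/K}$ on $\DD(3,1)$, then $m\le C(n+1)$, where $C$ depends only on $K$.
\end{lemma}
\begin{proof}
Put $F:=Qf-P$ and $\eta:=1/(54K^2)$. On $\DD(3,3+3\eta)$ we have $|F|\le7^nKe^{9K\eta^2m}$. Apply the three-circles theorem with centre $3$ and radii $1$, $3+2\eta$, $3+3\eta$. The inner circle has weight
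\[
\log\frac{3+3\eta}{3+2\eta}\Big/\log(3+3\eta)\ge\frac{\eta}{6}.
\]
Hence $|F|\le C^{n+1}\exp\big(9K\eta^2m-\eta m/(6K)\big)=C^{n+1}$ on $\DD(3,3+2\eta)$.

On the segment $[-2\eta,-\eta]$ we therefore have $|Q|\le(|F|+|P|)/|f|\le C^{n+1}e^{-\eta^2m/K}$. By (T1), a bound of the same form holds for $Q$ on $\DD(3,1)$. It then holds there for $P=Qf-F$ as well. Using (T1) again, we get $1\le C^{n+1}e^{-\eta^2m/K}$.
\end{proof}

\subsection{The case where the drift is zero}
\begin{theorem}\label{zero}
Assume (R) and $d=0$. There are $c_0,\eps_0>0$ such that $\nu(a,\eps)\asymp L$ whenever $\eps\le\eps_0$ and $L\delta\le c_0$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} By \eqref{gauss}, $f(z):=\zeta(\sqrt{L\delta}\,z)$ satisfies the growth conditions of Lemma \ref{lemL} with $m=L$. An approximant of $\zeta$ of degree $n\ge1$ and error $\eps$, rescaled and normalized as in that lemma, gives $|Qf-P|\le4^ne^{-L}$ on $\DD(3,1)$. So $L\le C(n+1)\le2Cn$.

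\emph{Upper bound.} Let $m:=\lceil2L\rceil$ and $r:=\sqrt{m\delta}$, which is small. We apply Lemma \ref{lemR} at $s=\ii\omega\ne0$. Take $\varrho=c|\omega|$ if $|\omega|\le r$, and $\varrho=cr\max(1,|\omega|)$ otherwise. By Lemmas \ref{lemH}, \ref{lemV} and \ref{lemM}, on these discs
\[
\|G\|\le\frac{C}{\min(1,|\omega|)^2},\qquad|U|\le\frac{C\sqrt\delta}{\min(1,|\omega|)},\qquad|Z|\le CM(r)\le C^m .
\]
It follows that
\[
|Z(\ii\omega)-R_m(\ii\omega)|\le
\begin{cases}
C^m(r/|\omega|)^{2m+1},&|\omega|\le r,\\
(Cr/|\omega|)^m,&r\le|\omega|\le1,\\
(Cr)^m,&|\omega|\ge1.
\end{cases}
\]
Let $\beta:=Ar$, $k>m$ and $\psi:=\psi_{\beta,k}$. Choose the constant $A$ large, and then $c_0$ so small that $2e\beta\le t_0$. By \eqref{cut}, $(1-\psi)|Z-R_m|\le(C/A)^m\le e^{-m}$ in all three ranges. By \eqref{cut}, and by \eqref{taylor} with $t=2e\beta$,
\[
\psi\,|Z-T_{2k}[Z]|\le M(2e\beta)e^{-2k}\le Ce^{CA^2m-2k}\le e^{-m}
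\]
for a suitable $k=O(m)$. Hence $\psi T_{2k}[Z]+(1-\psi)R_m$ has degree $O(m)$ and is within $2e^{-m}$ of $Z$ on $\ii\mathbb R$. After (T3), the error is at most $Cme^{-m}\le\eps$.
\end{proof}

\subsection{The case where the drift is negative}
Now the growth \eqref{gauss} begins at $s=-\gamma$, at a fixed distance from the half-plane where the error is measured. In the lower bound we use $R_m$ to carry the approximation across this gap.

\begin{theorem}\label{neg}
Assume (R) and $d<0$. There are $c_0,\eps_0>0$ such that
\[
\nu(a,\eps)\asymp1+\frac{L}{\log(1/(L\delta))}\qquad\text{whenever }\eps\le\eps_0\text{ and }L\delta\le c_0 .
\]
\end{theorem}
\begin{proof}
Put $\Lambda:=\log(1/(L\delta))$. We may take both $L$ and $\Lambda$ to be large.

\emph{Upper bound.} Fix $\omega_0\in(0,\gamma/2)$ with $\mathcal S\cap\DD(0,2\omega_0)=\{0\}$. Let $s$ lie on the circle $|s|=\omega_0$, or on the imaginary axis outside this circle. By Lemmas \ref{lemH}, \ref{lemV} and \ref{lemM}, Lemma \ref{lemR} applies with $\varrho=c|s|$, $g=C$ and $u=C\delta^{-1/2}$. It gives
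\[
|Z(s)-R_m(s)|\le C\delta^{-1/2}(Cm\delta)^m .
\]
Since $Z-R_m$ is analytic inside the circle, this bound holds on all of $\ii\mathbb R$. For $m\ge2$, (T3) yields an approximant of degree $O(m)$ with error at most $(Cm\delta)^{m-1}$. Take $m:=1+\lceil2L/\Lambda\rceil\le L$. Then $Cm\delta\le e^{-\Lambda/2}$, so the error is at most $\eps$.

\emph{Lower bound.} Let a scalar $P/Q$ of degree $n\ge1$ be within $\eps$ of $\zeta$ on $\re s\ge0$. Put
\[
m:=\lceil L/\Lambda\rceil\le L,\qquad r:=A\sqrt{m\delta},\qquad M_0:=M(\gamma)\asymp\delta^{-1/2},
\]
where $A\ge1$ is a constant. Let $\zeta_m$ be the sum of the components of $R_m$. Fix $r_0\in(0,t_0]$ with $\mathcal S\cap\DD(-\gamma,2r_0)=\{-\gamma\}$. Once $A$ is chosen, we take $c_0$ so small that $r/r_0$ is small.

For $r\le|s+\gamma|\le4r$, apply Lemma \ref{lemR} with $\varrho=r/2$, $g=C/r$ and $u=CM_0$. This is allowed because the pole of $G$ at $-\gamma$ is at most simple and $1/r\le\delta^{-1/2}$. Here $\vartheta\le C/A^2$, and we choose $A$ so that $2\vartheta\le1/e$. Since $|Z|\le M_0$ on $\re s\ge-\gamma$, we obtain in this annulus
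\begin{equation}\label{inner}
|\zeta_m|\le CM_0,\qquad\text{and}\qquad|\zeta-\zeta_m|\le CM_0e^{-m}\ \text{ if }\re(s+\gamma)\ge r .
\end{equation}
Next, fix a bounded domain $\mathcal O$ whose closure avoids $\mathcal S$, and which contains the circle $|s+\gamma|=r_0$ and a closed disc $B_1\subset\{\re s>0\}$. Lemma \ref{lemR} with fixed $\varrho$, $g$ and $u$ gives
\begin{equation}\label{outer}
|\zeta_m|\le C\ \text{ on }\mathcal O,\qquad|\zeta-\zeta_m|\le(Cm\delta)^m\le e^{-L/2}\ \text{ on }B_1 .
\end{equation}

Normalize $P$ and $Q$ so that the maximum of $|Q|+|P|/M_0$ on $\DD(-\gamma,r)$ is $1$. Put
\[
F:=(Q\zeta_m-P)/M_0 .
\]
By (T1) and \eqref{outer}, $|F|\le C(C/r)^n$ on $\mathcal O$, and $|F|\le2(C/r)^ne^{-L/2}$ on $B_1$. By (T2),
\[
|F|\le C(C/r)^ne^{-cL}\qquad\text{on }|s+\gamma|=r_0 .
\]
By \eqref{inner}, $|F|\le C$ on $|s+\gamma|=r$. Moreover, $F$ is analytic between these two circles. For $2r\le|s+\gamma|\le4r$, the three-circles theorem gives the outer circle a weight $\alpha$ with
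\[
\frac{\log2}{\log(r_0/r)}\le\alpha\le\frac{\log4}{\log(r_0/r)} .
\]
The upper estimate gives $(C/r)^{n\alpha}\le C^n$. Also,
\[
\log(r_0/r)\le\tfrac12\log(1/(m\delta))\le\tfrac12(\Lambda+\log\Lambda)\le\Lambda ,
\]
so the lower estimate gives $\alpha L\ge(m-1)\log2$. Hence $|F|\le C^{n+1}e^{-cm}$ for $2r\le|s+\gamma|\le4r$.

Finally, put $s=-\gamma+rz$ and $f(z):=\zeta(s)/M_0$. By \eqref{gauss}, $f$ satisfies the growth conditions of Lemma \ref{lemL}. The bound on $F$ and \eqref{inner} give $|Qf-P/M_0|\le C^{n+1}e^{-cm}$ for $z\in\DD(3,1)$. Lemma \ref{lemL} now yields $m\le C(n+1)\le2Cn$.
\end{proof}

\begin{remark}
For $d<0$ and small $\eps$, the least degree is of order $L$ at $\delta=c_0/L$, but is bounded independently of $\eps$ once $\delta\le\eps$. So the approximation problem eventually becomes easier as $a$ increases, while the series needs more and more terms.
\end{remark}

\begin{remark}
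The lower bounds in Theorems \ref{pos}, \ref{zero} and \ref{neg} were proved for the scalar transform $\zeta$. They therefore bound the order of every phase-type or matrix-exponential law, with an atom at zero allowed, that is within total variation distance $\eps/2$ of the law of $W$.
\end{remark}

\section{Approximation with high accuracy}\label{high}
When $L\delta$ is large, the degree is governed by the poles of $Z$, and the sign of the drift no longer matters. To remove the poles, we multiply by the entire function $D(s):=\prod_{k\ge0}q_-(a^ks)$.

\begin{lemma}\label{lemD}
$DZ$ is entire, and $|D|+|DZ|\le\exp(C(\log\rho)^2/\delta)$ on $\DD(0,\rho)$ for every $\rho\ge2$. Moreover, $|(DZ)(-\mu)|\ge e^{-C/\delta}$.
\end{lemma}
\begin{proof}
By \eqref{fe},
\begin{equation}\label{DZ}
(DZ)(s)=(q_-H)(s)\,(DZ)(as)+D(s)V(s).
\end{equation}
Both $q_-H$ and $V$ are analytic on $\re s\le0$, so $DZ$ is entire. We have $|q_-(s)|\le(1+C|s|)^C$ everywhere. On $\re s\le0$ we also have $\|(q_-H)(s)\|\le(1+C|s|)^C$ and $|V(s)|\le C|s|$. Put $\Psi(\rho):=\prod_{k\ge0}(1+Ca^k\rho)^C$. Then $|D|\le\Psi(\rho)$ on $\DD(0,\rho)$. Iterating \eqref{DZ} gives $|DZ|\le\Psi(\rho)(1+C\rho/\delta)$ on the left half of this disc, while $|DZ|\le|D|$ on the right half. Comparison with an integral gives $\log\Psi(\rho)\le C(\log\rho)^2/\delta$.

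At $s=-\mu$, the last term of \eqref{DZ} vanishes. The matrix $(q_-H)(-\mu)$ is nonnegative and nonzero, and $Z(-a\mu)\ge\tilde\pi$. All zeros of $q_-$ have modulus at least $\mu$, so
\[
|D(-a\mu)|\ge\prod_{k\ge1}(1-a^k)^{\deg q_-}\ge e^{-C/\delta}.
\]
This proves the last claim.
\end{proof}

We need two more elementary estimates. Let $F$ be entire, with $|F|\le B$ on $\DD(0,5\rho)$ and $|F|\le\eps B$ on the right half of this disc. The three-circles theorem with centre $\rho$ and radii $\rho$, $2\rho$, $4\rho$ gives
\begin{equation}\label{three}
|F|\le\sqrt\eps\,B\qquad\text{on }\DD(0,\rho).
\end{equation}
Next, let $s_k=\xi a^{-k}$ with $\xi\ne0$, so that $|s_k-s_j|\ge|\xi|\delta|k-j|$. For $\deg Q\le n$, Lagrange's formula and the inequality $x^n/n!\le e^x$ give
\begin{equation}\label{lagr}
\max_{|s|\le1}|Q|\le(1+|\xi|a^{-n})^n\,e^{2/(|\xi|\delta)}\max_{0\le k\le n}|Q(s_k)| .
\end{equation}

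\subsection{Bounds that are uniform in the autoregressive parameter}
When $\det H\not\equiv0$, let $\Delta(a)$ be the smaller of $1$ and the distance from $\{-\mu a^{-k}:k\ge1\}$ to the set of poles of $H^{-1}$.

\begin{theorem}\label{fine}
Assume (R) and fix $c_1>0$, on which the constants may now depend. There are $\eps_0,c_2>0$ such that the following holds for $a\in[a_0,1)$, $\eps\le\eps_0$ and $L\delta\ge c_1$.
\begin{enumerate}
\item[(i)] $c/\delta\le\nu(a,\eps)\le C\sqrt{L/\delta}$.
\item[(ii)] If $\det H\not\equiv0$ and $\Delta(a)\ge\eps^{c_2}$, then $\nu(a,\eps)\asymp\sqrt{L/\delta}$. The condition on $\Delta(a)$ holds automatically if $H^{-1}$ has no pole in $(-\infty,-\mu)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $c'\le c_1$ be a small constant. Then $\nu(a,\eps)\ge\nu(a,e^{-c'/\delta})$. For small $\delta$, the right-hand side is at least $c/\delta$ by Theorem \ref{pos}, \ref{zero} or \ref{neg}. For the remaining $\delta$, use $\nu\ge1$.

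For the upper bound, close the iteration \eqref{iter} with a Taylor polynomial instead of a constant:
\[
R(s):=\sum_{k<m}\Pi_k(s)V(a^ks)+\Pi_m(s)\,T_m[Z](a^ms).
\]
This has denominator $\prod_{k<m}(q_-q_+)(a^ks)$. By Lemma \ref{lemH}(i), \eqref{taylor} and \eqref{crude},
\[
|Z(\ii\omega)-R(\ii\omega)|\le\prod_{j<m}\frac{C}{a^j|\omega|}\cdot M(t_0)\Big(\frac{a^m|\omega|}{t_0}\Big)^m\le\exp\big(C/\delta+Cm-m^2\delta/2\big).
\]
In particular $R$ is bounded on $\ii\mathbb R$, so it has degree $O(m)$. Take $m=\lceil A\sqrt{L/\delta}\,\rceil$ with $A$ large. Then $m\delta\ge A\sqrt{c_1}$, $m^2\delta\ge A^2L$ and $1/\delta\le L/c_1$. After (T3), the error is at most $\eps$.

(ii) Let $n:=\max(\nu(a,\eps),\lceil1/\delta\rceil)$. By (i), $n\le C\nu(a,\eps)$. Let $P/Q$ be an approximant of $Z$ with error at most $\eps$ and degree at most $n$, normalized by $\max_{|s|\le1}|Q|=1$. Since $|P|\le2|Q|$ on $\re s\ge0$, (T1) gives
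\begin{equation}\label{PQ}
|P(s)|+|Q(s)|\le\big(C(1+|s|)\big)^n .
\end{equation}

Let $w$ be $q_+$ times the least common denominator of $H^{-1}$. Then $\Theta:=wH^{-1}$ and $\Theta V$ are polynomials with bounded degrees and coefficients, and $w(s)Z(as)=\Theta(s)(Z(s)-V(s))$. Starting from $(P_0,Q_0):=(P,Q)$, define polynomials by
\[
Q_{k+1}(as):=w(s)Q_k(s),\qquad P_{k+1}(as):=\Theta(s)P_k(s)-Q_k(s)(\Theta V)(s).
\]
The errors $E_k:=Q_kZ-P_k$ satisfy $E_{k+1}(as)=\Theta(s)E_k(s)$.

Let $k\le n$ and $|s|\le5\mu$. The values $P_k(s)$, $Q_k(s)$ and $E_k(s)$ arise from those of $P_0$, $Q_0$ and $E_0$ at $a^{-k}s$ by $k$ linear maps. Since $n\delta\ge1$, each map has norm at most $e^{Cn\delta}$. By \eqref{PQ} and Lemma \ref{lemD}, the entire function $DE_k$ is thus bounded by $e^{Cn^2\delta}$ on $\DD(0,5\mu)$, and by $\eps e^{Cn^2\delta}$ on the right half of this disc. Since $D(-\mu)=0$, its value at $-\mu$ is $Q_k(-\mu)(DZ)(-\mu)$. With $s_j:=-\mu a^{-j}$, \eqref{three} and Lemma \ref{lemD} give
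\[
|Q(s_k)|\prod_{j=1}^k|w(s_j)|=|Q_k(-\mu)|\le\sqrt\eps\,e^{Cn^2\delta}.
\]

Let $\xi$ be a zero of $w$, and order $s_1,\dots,s_k$ by their distance from $\xi$. The nearest is at distance at least $c\Delta(a)$. As the points are $\mu\delta$-separated on a line, the $l$th nearest is at distance at least $(l-1)\mu\delta/2$. So, for $k\ge1$,
\[
\prod_{j=1}^k|s_j-\xi|\ge c\Delta(a)\,(k-1)!\,(\mu\delta/2)^{k-1}\ge c\Delta(a)\,e^{-2/(\mu\delta)} .
\]
Hence $|Q(s_k)|\le\sqrt\eps\,e^{Cn^2\delta}\Delta(a)^{-C}$ for $0\le k\le n$. By \eqref{lagr} and the normalization of $Q$,
\[
L\le C\big(n^2\delta+\log(1/\Delta(a))\big).
\]
If $\Delta(a)\ge\eps^{c_2}$ with $c_2$ small, then $L\le Cn^2\delta$, as required. If $H^{-1}$ has no pole in $(-\infty,-\mu)$, then $\Delta(a)\ge c\delta\ge cc_1/L\ge\eps^{c_2}$ for small $\eps$.
\end{proof}

\begin{remark}
In the models of \cite[Section 2]{dim}, $H(s)=\operatorname{diag}(\alpha_j^*(-s))\,(p_{i,j})^T\operatorname{diag}(\beta_i^*(s))$, where $\alpha_j^*$ and $\beta_i^*$ are the LSTs of the interarrival and service times. Suppose that the transition matrix is invertible and the service times are exponential or Erlang. Then $H^{-1}$ has no pole on the negative axis, so Theorem \ref{fine}(ii) applies with no exceptional values of $a$.
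\end{remark}

\subsection{The case where the autoregressive parameter is fixed}
\begin{theorem}\label{dich}
Assume (R) and fix $a\in(0,1)$. Either $Z$ is rational, or $\nu(a,\eps)\asymp\sqrt L$ as $\eps\to0$, with constants that depend on $a$.
\end{theorem}
\begin{proof}
If $Z$ has finitely many poles, then \eqref{half} shows that it is bounded near infinity, so it is rational. Assume that it has infinitely many. In view of Theorem \ref{fine}(i), only the lower bound needs proof.

The poles of $Z$ are zeros of $D$. So for some zero $\xi$ of $q_-$, infinitely many of the points $s_k:=\xi a^{-k}$ are poles. For large $k$, \eqref{fe} shows that the order of the pole at $s_k$ is at most the order at $s_{k-1}$. The order therefore equals a constant $l\ge1$ for all large $k$. The vectors
\[
x_k:=\lim_{s\to s_k}(1-s/s_k)^lZ(s)
\]
are then nonzero and satisfy $x_k=H(s_k)x_{k-1}$.

The rank of $\Pi_j$ over $\mathbb C(s)$ is nonincreasing in $j$, so for some $j$ the matrices $\Pi_j$ and $\Pi_{j+1}$ have equal rank. Since $\Pi_{j+1}(s)=H(s)\Pi_j(as)$, the matrices $\Pi_{j+1}(s)$ and $\Pi_j(as)$ have the same row space. Thus $\Pi_j(as)=\Gamma(s)\Pi_{j+1}(s)$ for a rational matrix $\Gamma$. Evaluating at $s_k$ and applying both sides to $x_{k-j-1}$ gives $x_{k-1}=\Gamma(s_k)x_k$ for large $k$. As $\|\Gamma(s_k)\|\le e^{Ck}$, there is $k_0$ with $|x_k|\ge e^{-Ck^2}$ for $k\ge k_0$.

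Increase $k_0$ so that $|q_-|\ge1$ on $|s|\ge|s_{k_0}|/2$. Choose $\eta\in(0,1/2)$ so that $s_{k_0}$ is the only zero of $D$ in $|1-s/s_{k_0}|\le\eta$. Since $D(s)=q_-(s)D(as)$, the same is true with $s_k$ in place of $s_{k_0}$ for every $k\ge k_0$, and $|D|\ge c$ on all the circles $|1-s/s_k|=\eta$.

Take an approximant $P/Q$ of degree $n\ge1$ and error at most $\eps$, with $\max_{|s|\le1}|Q|=1$. Put $\rho:=2|s_{k_0+n}|$. By Lemma \ref{lemD}, \eqref{PQ} and \eqref{three}, $|D(QZ-P)|\le\sqrt\eps\,e^{Cn^2}$ on $\DD(0,\rho)$. Apply the maximum principle to $(1-s/s_k)^l(QZ-P)$ inside each circle. This gives $|Q(s_k)||x_k|\le\sqrt\eps\,e^{Cn^2}$ for $k_0\le k\le k_0+n$. By \eqref{lagr} for these points, $1\le\sqrt\eps\,e^{Cn^2}$, that is, $n\ge c\sqrt L$.
\end{proof}

\section{Examples}\label{ex}
\paragraph{Example 1}
We return to the input behind \cite[Tables 1, 2]{dim}. There $N=2$, all $p_{i,j}=1/2$, and all times are exponential. Given $Y_n=1$ or $2$, the mean of $S_n$ is $5/8$ or $1/4$, and the mean of $A_n$ is $1/2$ or $1/8$. The pair $(S_n,A_{n+1})$ has an FGM copula with parameter $\theta\in[-1,1]$.

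For $\eps=10^{-7}$ and $a=0.1,\,0.3,\,0.6,\,0.8$, the ratio $L/\delta$ equals $7.0,\,13.4,\,31.6,\,72.2$. The numbers of terms reported in \cite{dim}, under a related stopping rule, lie in the ranges $7$--$9$, $13$--$15$, $29$--$34$ and $48$--$76$. This is the scale in Proposition \ref{trunc}.

In both states $\E(S_n-A_n\mid Y_n)=1/8$. Hence $d=1/8$, and the conditional mean of $X_1+\dots+X_n$ given the chain is $n/8+O(1)$. The FGM copula gives two exponential variables the correlation $\theta/4$. Therefore
\[
\sigma^2=\E\operatorname{Var}(X_0\mid Y_0,Y_1)=\frac{23}{64}-\frac{\theta}{2}\cdot\frac7{16}\cdot\frac5{16}=\frac{184-35\theta}{512}.
\]
By Theorem \ref{pos}, for each fixed $\eps\in(0,1)$,
\[
\nu(a,\eps)\sim\frac1\pi\sqrt{\frac{32\log(1/\eps)}{(184-35\theta)(1-a)}},\qquad a\to1 .
\]
For this input, the growth in $a$ can be reduced from order $(1-a)^{-1}$ to order $(1-a)^{-1/2}$, and no further.

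\paragraph{Example 2}
Both alternatives of Theorem \ref{dich} occur. As in \cite{gl}, we choose the input to produce a prescribed marginal law. Let $N=1$ and $b\in(0,1)$. Let $A_{n+1}$ be $\exp(1)$, and let $S_n$ be independent of it and hyperexponential, with LST
\[
\frac{1+bs}{(1+s)(1+bs/2)}=\frac{2-2b}{2-b}\cdot\frac1{1+s}+\frac{b}{2-b}\cdot\frac1{1+bs/2}.
\]
Suppose that $W_n$ has LST $(1+s/2)/(1+s)$. Then $bW_n+S_n$ is $\exp(1)$, so $[bW_n+S_n-A_{n+1}]^+$ again has LST $(1+s/2)/(1+s)$. Hence $Z$ is rational for $a=b$, and $\nu(b,\eps)\le1$ for all $\eps$.

Here $\mu=1$, and the only pole of $H^{-1}$ is $-1/b$, so $\Delta(b)=0$. Thus the condition on $\Delta(a)$ in Theorem \ref{fine}(ii) cannot be dropped. For every fixed $a\notin\{b^{1/k}:k\ge1\}$ we have $\Delta(a)>0$, and that theorem gives $\nu(a,\eps)\asymp\sqrt L$ as $\eps\to0$.

\section{Concluding remarks and suggestions for future research}\label{con}
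For inputs satisfying (R), we determined how far the iterative solution of \cite{dim} can be shortened within the class of rational formulas. For small errors, a square-root saving is always available. It is optimal as $a\to1$ when the drift is positive, and as $\eps\to0$ at fixed $a$ unless the transform is rational. When the drift is zero or negative, the degree needed for a fixed error stays bounded as $a\to1$.

Several questions remain. For $d\le0$ we found the order of $\nu(a,\eps)$, but not the leading constant. In the range of Section \ref{high}, we have no matching lower bound that is uniform in $a$ when $\det H\equiv0$. Our approximants use the exact coefficients of $V$ and exact moments of $W$, and they need not be transforms of probability laws. It would be useful to compute them in a numerically stable way, and to know whether positivity forces a higher degree. Finally, the same problem can be posed for the equations with several contractions in \cite{da}.

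\end{document}
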